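\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{(\alph{enumi})}
\allowdisplaybreaks

\begin{document}

\title{The Weiss condition, weak norms and thin sets}
\author{Claude}
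\date{Autonomous unpublished manuscript}

\begin{abstract}
For exponentially stable analytic semigroups, Haak proved that the Weiss condition is equivalent to $L^{2,\infty}$--admissibility. We replace analyticity by a bound $\norm{(is+A)^{-1}}\lesssim 1/\rho(s)$, with $\rho\ge1$ Lipschitz, and determine all $\rho$ for which the equivalence holds for every exponentially stable Hilbert space semigroup obeying this bound. The answer is the same for scalar and Hilbert-valued outputs: the discretised sublevel sets of $\rho$ must satisfy a logarithmic version of the $\Lambda(p)$ inequality, uniformly over all scales. Among bounds that are monotone in $|s|$, analyticity cannot be relaxed at all. Lacunary resonances are allowed, however, and a bi-Lipschitz change of the frequency variable with distortion arbitrarily close to one can alter the answer.
\end{abstract}

\maketitle

\section{Introduction}

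Let $X$ and $Y$ be complex Hilbert spaces. We study observed systems
\begin{equation}\label{eq:system}
x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)\qquad(t>0).
\end{equation}
Throughout, $-A$ generates an exponentially stable $C_0$--semigroup $T(\cdot)$ on $X$, and $C:D(A)\to Y$ is bounded for the graph norm.

\begin{definition}
Let $2\le q\le\infty$. The operator $C$ is \emph{$L^{2,q}$--admissible} if
\[
\norm{CT(\cdot)x}_{L^{2,q}(\RR_+;Y)}\le c\norm{x},\qquad x\in D(A).
\]
\end{definition}

The Lorentz spaces $L^{2,q}$ increase with $q$, from $L^{2,2}=L^2$ to the weak Lebesgue space $L^{2,\infty}$. With $d_y(h)=|\{t:\norm{y(t)}>h\}|$ one has
\begin{equation}\label{eq:lorentz}
\norm{y}_{2,q}^2\sim\bigl\|\bigl(2^m d_y(2^{m/2})\bigr)_{m\in\ZZ}\bigr\|_{\ell^{q/2}},
\qquad
\int_F\norm{y}\lesssim|F|^{1/2}\norm{y}_{2,\infty}.
\end{equation}

Haak \cite{Haak} characterised $L^{2,\infty}$--admissibility for analytic semigroups by a resolvent test. Our aim is to find exactly which resolvent bounds on the imaginary axis can take the place of analyticity in his theorem. These bounds are described as follows.

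\begin{definition}
A \emph{profile} is a $1$-Lipschitz function $\rho:\RR\to[1,\infty)$. We write $\cA(\rho)$ for the class of all $A$ as above, on arbitrary Hilbert spaces, with
\[
\sup_{s\in\RR}\rho(s)\norm{(is+A)^{-1}}<\infty .
\]
The \emph{resonance sets} of $\rho$ are
\[
\La_k=\{\fl{2^{-k}s}:\ s\in\RR,\ \rho(s)\le2^k\}\subset\ZZ,\qquad k=0,1,2,\dots
\]
\end{definition}

The Lipschitz requirement is natural, since $s\mapsto\norm{(is+A)^{-1}}^{-1}$ is always $1$-Lipschitz. The profile $\rho=1$ imposes no restriction on $A$, and $\rho(s)=1+|s|$ gives the analytic semigroups \cite[Theorem II.4.6]{EN}. For $\emptyset\ne\Xi\subset\RR$, the profile $\rho_\Xi=1+\operatorname{dist}(\cdot,\Xi)$ permits weak damping near the frequencies in $\Xi$. For every profile,
\begin{equation}\label{eq:tree}
\fl{2^{-j}\La_k}\subset\La_{k+j},\qquad \rho(2^kn)\le2^{k+1}\quad(n\in\La_k).
\end{equation}

We also need some notions concerning thin sets. Give $\TT=\RR/2\pi\ZZ$ its Haar probability measure. For $p>2$, the \emph{$\La(p)$ constant} of $S\subset\ZZ$ is the least $c$ with $\norm f_p\le c\norm f_2$ for all trigonometric polynomials $f$ with frequencies in $S$; see \cite{Rudin}. A family of subsets of $\ZZ$ has \emph{property $(Z_\beta)$} if there is one constant $c$ such that
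\begin{equation}\label{eq:Z}
\int_E|f|\le c\,|E|^{1/2}\Bigl(\log\frac e{|E|}\Bigr)^{-\beta}\norm f_2
\end{equation}
for all $E\subset\TT$ of positive measure and all trigonometric polynomials $f$ with frequencies in a member of the family. The case $\beta=0$ is the Cauchy--Schwarz inequality. By H\"older's inequality, bounded $\La(p)$ constants imply $(Z_\beta)$ for every $\beta$. Finally, a \emph{cube of dimension $d$} is a set $n_0+\{0,q_1\}+\dots+\{0,q_d\}\subset\ZZ$ with positive, not necessarily distinct, integers $q_l$.

\section{The Weiss condition and resonant frequencies}

\begin{definition}
The pair $(A,C)$ satisfies the \emph{Weiss condition} if
\begin{equation}\label{eq:weiss}
\sup_{\Re\la>0}(\Re\la)^{1/2}\norm{C(\la+A)^{-1}}<\infty .
\end{equation}
\end{definition}

Weiss \cite{Weiss} conjectured that \eqref{eq:weiss} implies $L^2$--admissibility. This is true for contraction semigroups with scalar output \cite{JP} and for analytic semigroups with upper square function estimates \cite{LeMerdy}. It becomes true in general after a logarithmic strengthening of \eqref{eq:weiss} \cite{Zwart}. Jacob and Zwart \cite{JZ} disproved the conjecture by means of a conditional basis. Our starting point is the following substitute.

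\begin{theorem}[{\cite[Theorem 2.3]{Haak}}]\label{thm:haak}
For an exponentially stable analytic semigroup, even on a Banach space, \eqref{eq:weiss} is equivalent both to $\norm{CT(t)}\lesssim t^{-1/2}$ and to $L^{2,\infty}$--admissibility.
\end{theorem}

Haak also gives, for each $q<\infty$, an analytic example on a Hilbert space which satisfies \eqref{eq:weiss} but is not $L^{2,q}$--admissible. He observes that $L^{2,\infty}$--admissibility always implies \eqref{eq:weiss}, and conjectures the converse on Hilbert spaces. The next theorem gives the exact range of profiles for which the converse holds.

\begin{theorem}\label{thm:main}
For a profile $\rho$ the following are equivalent.
\begin{enumerate}
\item For each $A\in\cA(\rho)$, every scalar-valued $C$ satisfying \eqref{eq:weiss} is $L^{2,\infty}$--admissible.
\item For each $A\in\cA(\rho)$ there is $q<\infty$ such that every Hilbert-valued $C$ satisfying \eqref{eq:weiss} is $L^{2,q}$--admissible, hence $L^{2,\infty}$--admissible.
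\item The family $(\La_k)_{k\ge0}$ has property $(Z_\beta)$ for every $\beta<\frac12$.
\end{enumerate}
\end{theorem}

We call such a $\rho$ a \emph{weak Weiss profile}. Our second result describes some consequences of the criterion and shows that it is arithmetic in nature.

\begin{theorem}\label{thm:examples}
\leavevmode
\begin{enumerate}
\item If $\rho$ is a weak Weiss profile, the cubes contained in the sets $\La_k$ have bounded dimension. Moreover, for every $\theta>0$,
\begin{equation}\label{eq:dimzero}
|\{s\in I:\rho(s)\le r\}|\le c_\theta\, r^{1-\theta}|I|^\theta
\end{equation}
for all bounded intervals $I$ and $0<r\le|I|$.
\item An even profile that is non-decreasing on $\RR_+$ is a weak Weiss profile if and only if $\rho(s)\gtrsim1+|s|$.
\item If, for some $p>2$, the sets $\fl{2^{-k}\Xi}$, $k\ge0$, have bounded $\La(p)$ constants, then $\rho_\Xi$ is a weak Weiss profile. For each $d$, this applies to the set $\Xi_d$ of non-negative integers with at most $d$ ones in their binary expansion.
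\item For each $\eps>0$ there are $\Xi\subset\NN$ and an increasing bijection $\phi$ of $\RR$, with $\phi$ and $\phi^{-1}$ both $(1+\eps)$-Lipschitz, such that $\rho_{\phi(\Xi)}$ is a weak Weiss profile and $\rho_\Xi$ is not.
\end{enumerate}
\end{theorem}

By (b), Haak's conjecture fails for scalar outputs under every monotone resolvent bound weaker than analyticity, for example $\norm{(is+A)^{-1}}=O(|s|^{-1}\log\log|s|)$. By (c), his weak-type estimate nevertheless extends to classes in which neither $L^2$--admissibility nor pointwise decay is available. Indeed, $\cA(\rho_{\Xi_1})$ contains his examples. It also contains $A=\operatorname{diag}(1-i2^n)$ on $\ell^2$, where $Cx=\sum x_n$ satisfies \eqref{eq:weiss} and $CT(t)$ is unbounded for every $t$. In (d), the functions $\rho_{\phi(\Xi)}\circ\phi$ and $\rho_\Xi$ differ by a factor of at most $1+\eps$. Thus no bi-Lipschitz invariant condition on $\rho$ can replace the criterion.

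Conditions imposed uniformly on the sets $\fl{2^{-k}\Xi}$ were introduced, for Fourier multiplier problems, by Bakas et al.\ \cite{BCD} under the name \emph{multiscale Zygmund property}. By their Theorem F, every Littlewood--Paley set satisfies the hypothesis of (c). Cubes are a known obstruction for $\La(p)$ sets \cite{FP} and Littlewood--Paley sets \cite{Lebedev}. Our construction uses the conditional basis from \cite{JZ,Haak}, and random translations in the manner of Stein \cite{Stein}. In the other direction, the use of Plancherel's theorem for the squared resolvent follows \cite{Zwart}. The doubling argument in Lemma \ref{lem:lq} is modelled on the estimates of Gurarii--Gurarii and James for bases \cite{GG,James}.

\medskip
\noindent\textbf{Cubes and sparse sets.}
Call a finite set $S\subset\ZZ$ \emph{$b$-sparse} if
\[
\#\bigl(\fl{2^{-j}S}\cap I\bigr)\le b|I|^{1/2}
\]
for all integers $j\ge0$ and all intervals $I$ of length $|I|\ge1$.

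\begin{lemma}\label{lem:cubes}
If the sets $\La_k$ contain cubes of arbitrarily large dimension, then the family of their $11$-sparse subsets fails $(Z_\beta)$ for every $\beta>\frac14$.
\end{lemma}

\begin{proof}
Fix integers $m\ge1$ and $Q\ge4$. Arrange the generators of a cube of large dimension increasingly, and add them up in consecutive blocks of lengths $1,Q,\dots,Q^{m-1}$. This produces, inside some $\La_k$, a cube
\[
S=\Bigl\{n_0+\sum_{l=1}^m\epsilon_lq_l:\ \epsilon_l\in\{0,1\}\Bigr\},\qquad q_{l+1}\ge Qq_l .
\]
The points $n\in S$ with $\fl{2^{-j}n}\in I$ lie in an interval of length $2^{j+1}|I|$. Two points whose highest differing digit is $\epsilon_l$ are at least $2q_l/3$ apart. So the digits with $q_l>3\cdot2^j|I|$ are fixed. Those with $2^j<q_l\le3\cdot 2^j|I|$ allow at most $2(3|I|)^{1/2}$ choices. The others contribute at most $\frac43 2^j$, hence at most three values of $\fl{2^{-j}n}$. Therefore $S$ is $11$-sparse.

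The polynomial $f(t)=e^{in_0t}\prod_l 2^{-1/2}(1+e^{iq_lt})$ has frequencies in $S$ and $\norm f_2=1$. Moreover $|f(t)|^2=F(q_1t,\dots,q_mt)$, where $F=\prod_l(1+\cos t_l)$ on $\TT^m$. Under the probability measure with density $F$, the variable $\log F$ is a sum of $m$ independent, identically distributed variables. They have finite variance and, by Jensen's inequality, positive mean. For large $m$, Chebyshev's inequality and the pigeonhole principle give $u\gtrsim m$ with
\[
\int_{\{u<\log F<u+1\}}F\gtrsim m^{-1/2},\qquad\text{hence}\qquad |\{F>e^u\}|\gtrsim e^{-u}m^{-1/2}.
\]
As $Q\to\infty$, the law of $(q_1t,\dots,q_mt)$ tends weakly to Haar measure on $\TT^m$, as one sees by testing on characters. The set $\{F>e^u\}$ is open. So for large $Q$ the set $E=\{|f|^2>e^u\}$ satisfies $e^{-u}m^{-1/2}\lesssim|E|\le e^{-u}$. Thus $|E|^{-1/2}\int_E|f|\gtrsim m^{-1/4}$, while $\log(e/|E|)\gtrsim m$. Let $m\to\infty$.
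\end{proof}

\begin{lemma}\label{lem:sparse}
If the cubes in the sets $\La_k$ have bounded dimension, then \eqref{eq:dimzero} holds for every $\theta>0$, and there is $b$ such that every finite subset of every $\La_k$ is $b$-sparse.
\end{lemma}

\begin{proof}
Let $N_d(l)$ be the largest size of a set $S\subset\ZZ\cap[0,2^l)$ such that no $\fl{2^{-j}S}$, $j\ge0$, contains a cube of dimension $d$. We prove $\log N_d(l)=o(l)$ by induction on $d$, starting from $N_1=1$.

Fix $h\ge1$, and let $S$ be a competitor for $N_{d+1}(Jh)$. For $0\le\nu\le J$ put $S_\nu=\fl{2^{-(J-\nu)h}S}$. For $\nu<J$ and $n\in S_\nu$ put $U_n=(S_{\nu+1}-2^hn)\cap[0,2^h)$. If $\#U_n>N_d(h)$, then $\fl{2^{-j}U_n}$ contains a $d$-dimensional cube for some $j<h$. In that case $U_{n'}\ne U_n$ for all other $n'\in S_\nu$, since otherwise
\[
\{2^{h-j}n,2^{h-j}n'\}+\fl{2^{-j}U_n}\subset\fl{2^{-j}S_{\nu+1}}
\]
would contain a cube of dimension $d+1$. So there are at most $2^{2^h}$ such $n$, and
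\[
\#S_{\nu+1}\le N_d(h)\,\#S_\nu+2^{h+2^h}.
\]
It follows that $N_{d+1}(Jh)\le(1+2^{h+2^h}J)N_d(h)^J$. Since $N_{d+1}$ is non-decreasing, $\limsup_l l^{-1}\log N_{d+1}(l)\le h^{-1}\log N_d(h)$. Letting $h\to\infty$ completes the induction.

By \eqref{eq:tree}, the bound applies to the sets $(\La_k-2^ln)\cap[0,2^l)$. Hence $\#(\La_k\cap I)\lesssim_\theta|I|^\theta$ for $|I|\ge1$, uniformly in $k$. With $\theta=\frac12$ and \eqref{eq:tree}, this gives sparseness. For \eqref{eq:dimzero} we may assume $r\ge1$. Choose $r\le2^k<2r$ and cover $\{\rho\le r\}$ by the intervals $2^k[n,n+1)$, $n\in\La_k$.
\end{proof}

\medskip
\noindent\textbf{Construction of systems.}
We now turn a concentrated trigonometric polynomial into a system whose output reaches the same height on many time scales.

\begin{proposition}\label{prop:lower}
Assume condition {\rm(a)} of Theorem \ref{thm:main}. For all $b>0$ and $0<\beta<\frac12$, the family of $b$-sparse subsets of the sets $\La_k$ has property $(Z_\beta)$.
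\end{proposition}

\begin{proof}
Fix $0<\delta<\frac12-\beta$. Implicit constants depend only on $\rho$, $b$ and $\delta$. Let $S\subset\La_k$ be $b$-sparse, and let $f(t)=\sum_{\om\in S}v_\om e^{i\om t}$ with $\norm f_2=1$. We may assume that all $v_\om\neq0$. Let $E\subset\TT$ have measure $\eps$, where we may assume $0<\eps\le\frac14$. Define $N\ge2$ by $2^N\eps\le1<2^{N+1}\eps$. For $0\le j<N$ put
\[
r_j=2^{k+j},\qquad\om_j=\fl{2^{-j}\om},\qquad S_j=\fl{2^{-j}S},\qquad
\sigma_{j,n}^2=\sum_{\om:\,\om_j=n}|v_\om|^2\quad(n\in S_j).
\]

\emph{Step 1: the semigroup.}
Let $H_N$ be the span of the functions $e_j(s)=e^{ijs}$, $0\le j<N$, in $L^2((-\pi,\pi),|s|^{1-2\delta}\ud s)$. By Babenko's theorem \cite[Example II.11.2]{Singer}, the partial sum projections and coefficient functionals of $(e_j)$ are bounded uniformly in $N$. By Abel summation, a diagonal operator $e_j\mapsto m_je_j$ has norm
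\begin{equation}\label{eq:BV}
\lesssim\max_j|m_j|+\sum_j|m_{j+1}-m_j| .
\end{equation}
The bound $|\sum_je_j(s)|\lesssim\min(N,1/|s|)$ gives $\norm{\sum_je_j}\lesssim N^\delta$.

Take $X=\ell^2(S;H_N)$. Denote by $e_{j,\om}$ the vector $e_j$ in the summand $\om$, and set
\[
Ae_{j,\om}=r_j(1-i\om_j)\,e_{j,\om}.
\]
For fixed $\om$ these eigenvalues are $\zeta_j-i2^k\om$, where $\Re\zeta_j=r_j$ and $0\le\Im\zeta_j<r_j$. The numbers $m_j=e^{t/2-t\zeta_j}$ satisfy $|m_j-1|\le2tr_j$ and $|m_j|\le e^{-tr_j/2}$. So \eqref{eq:BV} gives
\begin{equation}\label{eq:T}
\norm{T(t)}\lesssim e^{-t/2}.
\end{equation}
Next, let $s'=s-2^k\om$ and $m_j=(is'+\zeta_j)^{-1}$. Then $|m_j|\lesssim(|s'|+r_j)^{-1}$ and $|m_{j+1}-m_j|\lesssim r_j(|s'|+r_j)^{-2}$. Hence \eqref{eq:BV} is $\lesssim(|s'|+2^k)^{-1}$. By \eqref{eq:tree} we have $\rho(s)\le|s'|+2^{k+1}$, so
\begin{equation}\label{eq:res}
\norm{(is+A)^{-1}}\lesssim1/\rho(s).
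\end{equation}

\emph{Step 2: the observations.}
For an array $z=(z_{j,n})_{0\le j<N,\,n\in S_j}$ define a functional by
\[
C_ze_{j,\om}=r_j^{1/2}z_{j,\om_j}\,\overline{v_\om}/\sigma_{j,\om_j}.
\]
Suppose $\norm z_\infty\le1$, and let $\la=a+is$ with $a>0$. For each $j$, the coefficients of $x=\sum\xi_{j,\om}e_{j,\om}$ satisfy $\sum_\om|\xi_{j,\om}|^2\lesssim\norm x^2$. Apply Cauchy--Schwarz in $\om$, and then use sparseness on the intervals $|s-r_jn|\le2^m(a+r_j)$, $m\ge0$. This yields
\begin{equation}\label{eq:W}
\begin{split}
\norm{C_z(\la+A)^{-1}}
&\lesssim\sum_j\Bigl(\sum_{n\in S_j}\frac{r_j}{(a+r_j)^2+(s-r_jn)^2}\Bigr)^{1/2}\\
&\lesssim\sum_j\frac{r_j^{1/4}}{(a+r_j)^{3/4}}\lesssim a^{-1/2}.
\end{split}
\end{equation}

The $L^{2,\infty}$--admissibility constants of all the systems obtained in this way have a common bound. Otherwise, choose systems $(A_m,C_m)$ among them with constants at least $4^m$. On the Hilbert sum put $A=\bigoplus A_m$ and $Cx=\sum2^{-m}C_mx_m$. By \eqref{eq:T}--\eqref{eq:W}, $A\in\cA(\rho)$ and $C$ is an observation operator satisfying \eqref{eq:weiss}. It is not $L^{2,\infty}$--admissible, contrary to our assumption.

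The initial state $x=\sum_{j,\om}v_\om e_{j,\om}$ has norm $\lesssim N^\delta$. Its output is
\[
y_z(t)=\sum_jr_j^{1/2}e^{-r_jt}\sum_{n\in S_j}z_{j,n}\sigma_{j,n}e^{ir_jnt}.
\]
Consequently, for every array $z$ and every measurable $F\subset\RR_+$,
\begin{equation}\label{eq:upper}
\int_F|y_z|\lesssim|F|^{1/2}N^\delta\norm z_\infty,\qquad
\norm{y_z}_2\lesssim\sum_j\Bigl(\sum_n|z_{j,n}|^2\sigma_{j,n}^2\Bigr)^{1/2}.
\end{equation}
The second bound is Parseval's identity on successive periods.

\emph{Step 3: rounding the frequencies.}
Define
\[
g_{j,n}(\tau)=\sum_{\om:\,\om_j=n}v_\om e^{i\om\tau},\qquad
G_j(\theta,\tau)=\sum_{n\in S_j}g_{j,n}(\tau)e^{in\theta}.
\]
Then $\norm{g_{j,n}}_2=\sigma_{j,n}$ and $\norm{g_{j,n}}_\infty\le2^{j/2}\sigma_{j,n}$. Fix a Schwartz function $\varphi$ whose Fourier transform $\widehat\varphi(\xi)=\int\varphi(\theta)e^{-i\theta\xi}\ud\theta$ equals $1$ on $[0,1]$. Since $2^{-j}\om-\om_j\in[0,1)$,
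\[
f(\tau)=\int_\RR\varphi(\theta)\,G_j(\theta,\tau-2^{-j}\theta)\ud\theta .
\]
Integrate the modulus over $E$ and split the $\theta$-integral into periods. As $\sum_{l\in\ZZ}\sup_{[0,2\pi]}|\varphi(\cdot+2\pi l)|<\infty$, one of the sets
\[
\{(\theta,\tau):\ 0\le\theta<2\pi,\ \tau\in E-2^{-j}(\theta+2\pi l)\}\subset\TT^2,\qquad l\in\ZZ,
\]
which we call $E_j$, satisfies
\begin{equation}\label{eq:Ej}
|E_j|=\eps,\qquad\int_{E_j}|G_j|\gtrsim\int_E|f| .
\end{equation}

\emph{Step 4: a random array.}
For $0\le j<N$ and $1\le m\le2^j$ take uniform points $(\theta_{j,m},\tau_{j,m})\in\TT^2$ and symmetric signs $\epsilon_{j,m}$, all independent. Put
\[
z_{j,n}=2^{-j/2}\sigma_{j,n}^{-1}\sum_m\epsilon_{j,m}\,g_{j,n}(\tau_{j,m})e^{in\theta_{j,m}} .
\]
With $\pi_{j,m}(t)=(r_jt+\theta_{j,m},\tau_{j,m})\in\TT^2$ we get
\[
y_z(t)=2^{k/2}\sum_{j,m}\epsilon_{j,m}e^{-r_jt}G_j(\pi_{j,m}(t)).
\]
Let $I_j=(\frac1{2r_j},\frac1{r_j}]$. Let $F$ be the union over $j$ of the sets of $t\in I_j$ for which some $\pi_{j,m}(t)$ lies in $E_j$. This random set does not depend on the signs, and $\EE|F|\le N2^{-k}\eps$.

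Fix $t\in I_j$. The average of $|y_z(t)|$ over the signs is at least $e^{-1}2^{k/2}|G_j(\pi_{j,m}(t))|$, for each $m$. Restrict to the event that exactly one of the independent uniform points $\pi_{j,m}(t)$ lies in $E_j$. This gives
\[
\EE\bigl[1_F(t)|y_z(t)|\bigr]\ge e^{-1}2^{k/2}\,2^j(1-\eps)^{2^j-1}\int_{E_j}|G_j| .
\]
Since $2^j\eps\le\frac12$, integration in $t$ and \eqref{eq:Ej} yield
\begin{equation}\label{eq:lower}
\EE\int_F|y_z|\gtrsim N2^{-k/2}\int_E|f| .
\end{equation}

Each $z_{j,n}$ is a sum of $2^j$ independent symmetric variables, of modulus at most $1$ and second moment $2^{-j}$. As $\cosh u\le1+u^2$ on $[-1,1]$, the expectations of $e^{\pm\Re z_{j,n}}$ and $e^{\pm\Im z_{j,n}}$ are at most $e$. Hence $\EE e^{|z_{j,n}|/2}\le4e$. Write $z=z'+z''$, where $z''$ consists of the entries of modulus greater than $8\log N$. Then $\EE|z''_{j,n}|^2\lesssim N^{-2}$, so $\EE\norm{y_{z''}}_2^2\lesssim1$ by \eqref{eq:upper}. Applying the first bound in \eqref{eq:upper} to $z'$, and Cauchy--Schwarz to $y_{z''}$, we obtain
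\[
\EE\int_F|y_z|\lesssim(N2^{-k}\eps)^{1/2}N^\delta\log N .
\]
Comparison with \eqref{eq:lower} gives $\int_E|f|\lesssim\eps^{1/2}N^{\delta-1/2}\log N$. Since $N\sim\log(e/\eps)$ and $\delta<\frac12-\beta$, this proves \eqref{eq:Z}.
\end{proof}

\medskip
\noindent\textbf{Estimates for observed orbits.}
Until the end of Lemma \ref{lem:transfer} we assume condition (c) of Theorem \ref{thm:main}. Let $A\in\cA(\rho)$, and let $C$ be Hilbert-valued and satisfy \eqref{eq:weiss}. Implicit constants may now depend on $\rho$, $A$ and $C$.

By Lemmas \ref{lem:cubes} and \ref{lem:sparse}, $|\{\rho\le r\}\cap I|\lesssim(r|I|)^{1/2}$ for all $r>0$ and all bounded intervals $I$; the case $r>|I|$ is trivial. Summing over dyadic annuli gives
\begin{equation}\label{eq:harm}
\int_{\{\rho\le r\}}\frac{\ud\tau}{a^2+(\tau-s)^2}\lesssim r^{1/2}a^{-3/2},\qquad a,r>0,\ s\in\RR .
\end{equation}
For $\la=a+is$ in the open right half plane $\CC_+$ write $R(\la)=(\la+A)^{-1}$ and $w(\la)=a+\rho(s)$. Partition $\CC_+$ into the sets $D_j=\{2^j\le w<2^{j+1}\}$, $j\ge0$.

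From $\norm{R(\la)}\lesssim1/a$ and $R(\la)=(I-aR(\la))R(is)$ we get $\norm{R(\la)}\lesssim1/w(\la)$. For $\la\in D_j$ we have
\[
R(\la)=\bigl(I+(2^j-a)R(\la)\bigr)R(2^j+is).
\]
The two factors commute, and the first is uniformly bounded. In particular $\norm{CR(\la)}\lesssim2^{-j/2}$ on $D_j$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\int_\RR\norm{R(r+is)x}^2\ud s\lesssim r^{-1}\norm x^2,\qquad r>0,
\end{equation}
and likewise for the adjoint. Therefore, for each $a>0$,
\begin{equation}\label{eq:slice}
\int_{\{s:\,\la\in D_j\}}\Bigl(\norm{R(\la)x}^2+\norm{R(\la)^*x}^2+2^j\norm{CR(\la)^2x}^2\Bigr)\ud s\lesssim2^{-j}\norm x^2 .
\end{equation}
Since $a<2^{j+1}$ on $D_j$, the corresponding area integral over $D_j$ is $\lesssim\norm x^2$.

For $k\ge0$ and $x\in D(A)$ let $u_k(t)=2^kte^{-2^kt}CT(t)x$ for $t>0$, and $u_k(t)=0$ otherwise. Then $\widehat{u_k}(s)=2^kCR(2^k+is)^2x$, so \eqref{eq:slice} gives
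\begin{equation}\label{eq:uk}
p_k(x):=\norm{u_k}_2\lesssim\norm x,\qquad
\norm{1_{\{\rho>2^l\}}\widehat{u_k}}_2\lesssim2^{k-l}\norm x\quad(l\ge k).
\end{equation}
The seminorms $p_k$ extend continuously to $X$. To reach the exponents $\beta<\frac12$ we need some summability in $k$.

\begin{lemma}\label{lem:lq}
There is $1<q_0<\infty$, depending only on $\rho$ and $A$, such that $\sum_kp_k(x)^{q_0}\lesssim\norm x^{q_0}$ for all $x\in X$.
\end{lemma}

\begin{proof}
We use the calculus of Batty, Gomilko and Tomilov \cite[Theorem 1.1]{BGT}. Let $\mathcal B$ be the algebra of holomorphic functions $g$ on $\CC_+$ with $\int_0^\infty\sup_s|g'(a+is)|\ud a<\infty$. For every bounded $C_0$--semigroup on a Hilbert space, the weak integral
\begin{equation}\label{eq:besov}
g(A)=g(\infty)I-\frac2\pi\iint_{\CC_+}a\,g'(\bar\la)R(\la)^2\ud s\ud a
\end{equation}
defines an algebra homomorphism from $\mathcal B$ to the bounded operators. It sends $(\mu+\cdot)^{-1}$ to $R(\mu)$ for $\mu\in\CC_+$.

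\emph{Step 1: approximate spectral projections.}
Let $\Pi_a$ be the Poisson kernel. We claim that, with $w=w(a+is)$,
\begin{equation}\label{eq:bmo}
\int_\RR\Pi_a(s-\tau)\,\bigl|\log(\rho(\tau)/w)\bigr|\ud\tau\lesssim1 .
\end{equation}
The positive part of the logarithm is at most $\log(1+|s-\tau|/a)$, and so contributes $O(1)$. If $\rho(\tau)<w/4$, then $a\ge w/2$ or $|s-\tau|\ge w/4$. In both cases $\Pi_a(s-\tau)\lesssim\Pi_w(s-\tau)$. By \eqref{eq:harm}, the set $\{\rho\le e^{-u}w\}$ has measure $\lesssim e^{-u/2}$ with respect to $\Pi_w(s-\tau)\ud\tau$. Integration over $u>0$ bounds the negative part and proves \eqref{eq:bmo}.

Thus $\log\rho\in\mathrm{BMO}$, and its Poisson extension is $\log w+O(1)$. By Fefferman's theorem \cite[Corollary VI.4.5]{Garnett}, a real BMO function is the sum of a bounded function and the conjugate of a bounded real function. Applied to $\log\rho(-\,\cdot)$, this gives a holomorphic $h$ on $\CC_+$ with
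\[
\Im h=O(1),\qquad\Re h(\bar\la)=\log w(\la)+O(1).
\]
Replacing $h$ by $h(\cdot+1)$ preserves these properties, because $w\ge1$. As $\Im h$ is bounded, we may therefore also assume $|h'(\bar\la)|\lesssim(1+a)^{-1}$.

Choose $0<\eta\le\frac18$ with $\eta|\Im h|\le\pi/2$. For $m\ge0$ set $f_m=(1+2^{-\eta m}e^{\eta h})^{-1}$. Then $f_m'=-\eta h'f_m(1-f_m)$. Since $\Re e^{\eta h}\ge0$, we have for $\la\in D_j$
\begin{gather*}
|f_m(\bar\la)|\lesssim\min(1,2^{\eta(m-j)}),\qquad|1-f_m(\bar\la)|\lesssim\min(1,2^{\eta(j-m)}),\\
(1+a)|f_m'(\bar\la)|\lesssim2^{-\eta|j-m|}.
\end{gather*}
In particular $|f_m'(\bar\la)|\lesssim_m(1+a)^{-1-\eta}$, so $f_m\in\mathcal B$, and $f_m(\infty)=0$. Put $P_m=f_m(A)$. By \eqref{eq:besov} and \eqref{eq:slice},
\[
|\langle P_mx,x'\rangle|\lesssim\sum_j2^{-\eta|j-m|}\iint_{D_j}\norm{R(\la)x}\,\norm{R(\la)^*x'}\ud s\ud a\lesssim\norm x\norm{x'} .
\]
Hence $B=1+\sup_m\norm{P_m}$ is finite. It does not depend on $C$.

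\emph{Step 2: separation of scales.}
Let either $g=f_m$ and $\gamma_j=\min(1,2^{\eta(m-j)})$, or $g=1-f_m$ and $\gamma_j=\min(1,2^{\eta(j-m)})$. For $\Re\mu=2^k$, the function $G=g/(\mu+\cdot)$ lies in $\mathcal B$ and vanishes at infinity. On $D_j$ it satisfies $a|G'(\bar\la)|\lesssim\gamma_j|\mu+\bar\la|^{-1}$. Let $x\in D(A)$. Apply \eqref{eq:besov} to the vector $Ax$ and compose with the bounded operator $CA^{-1}$. By Cauchy--Schwarz and \eqref{eq:slice},
\[
\norm{CR(\mu)g(A)x}\lesssim\norm x\sum_j\gamma_j2^{-j/2}\Bigl(\iint_{D_j}\frac{\ud s\ud a}{|\mu+\bar\la|^2}\Bigr)^{1/2}.
\]
For $j\le k$ the area integral is $\lesssim2^{3(j-k)/2}$, by \eqref{eq:harm}. For $j>k$ it is at most $\pi\int_0^{2^{j+1}}(2^k+a)^{-1}\ud a\lesssim1+j-k$. As $\gamma_j\le2^{|j-k|/8}\gamma_k$, we find
\[
\norm{CR(\mu)g(A)}\lesssim2^{-k/2}\sum_j\gamma_j2^{-|j-k|/4}\lesssim2^{-k/2}\gamma_k .
\]
Together with \eqref{eq:planch}, this gives $p_k(g(A)x)\lesssim\gamma_k\norm x$. That is,
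\begin{equation}\label{eq:offdiag}
\begin{aligned}
p_k((I-P_m)x)&\lesssim2^{-\eta(m-k)}\norm x&&(k\le m),\\
p_k(P_mx)&\lesssim2^{-\eta(k-m)}\norm x&&(k>m).
\end{aligned}
\end{equation}

\emph{Step 3: doubling.}
Let $\Gamma(N)$ be the least constant such that $\sum_{k\in K}p_k(x)^2\le\Gamma(N)^2\norm x^2$ for all $x$ and all sets $K$ with $\#K\le N$. It is finite by \eqref{eq:uk}. Given $K$ with $\#K\le2N$, choose $m\ge0$ such that $K\cap[0,m]$ and $K\cap(m,\infty)$ each have at most $N$ elements. With $\tau=1/(2B^2)$ put
\[
x'=x-\tau(I-P_m)x,\qquad x''=x-\tau P_mx .
\]
Expanding the squares gives
\[
\norm{x'}^2+\norm{x''}^2\le(2-2\tau+2\tau^2B^2)\norm x^2=(2-\tau)\norm x^2 .
\]
Replace $x$ by $x'$ in $p_k(x)$ for $k\le m$, and by $x''$ for $k>m$. By \eqref{eq:offdiag}, the errors have $\ell^2$-norm $\lesssim\norm x$. Thus $\Gamma(2N)\le(2-\tau)^{1/2}\Gamma(N)+O(1)$. It follows that $\Gamma(N)\lesssim N^{1/2-\kappa}$ for some $0<\kappa<\frac12$ depending only on $B$. So the decreasing rearrangement of $(p_k(x))_k$ is $O(N^{-\kappa}\norm x)$, and any $q_0>1/\kappa$ will do.
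\end{proof}

\begin{lemma}\label{lem:transfer}
Let $0<\beta<\frac12$ and $L(t)=(\log(e+1/t))^{-\beta}$. If $l\ge0$ is an integer, $u\in L^2(\RR;Y)$, and $\widehat u$ vanishes outside $\{\rho\le2^l\}$, then
\[
\int_E\norm u\lesssim_\beta|E|^{1/2}L(2^l|E|)\norm u_2,\qquad E\subset\RR,\ 0<|E|<\infty .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:Z} extends to $Y$-valued polynomials $f$. To see this, apply it to $\langle f,g\rangle$, where $g$ is a standard Gaussian vector in the span of the coefficients of $f$, and take expectations.

By density, assume that $\widehat u$ has compact support. Put $r=2^{l+1}$, $\chi(t)=2t^{-1}\sin(t/2)$ and $v_n(t)=\chi(rt-n)u(t)$ for $n\in\ZZ$. Then $\sum_n\norm{v_n}_2^2\lesssim\norm u_2^2$, and $\norm u\le2\norm{v_n}$ on $[\frac nr,\frac{n+1}r)$. The function $\widehat{v_n}$ is compactly supported in
\[
\{\rho\le2^l\}+[-2^l,2^l]\subset\{\rho\le r\}\subset r\bigl(\La_{l+1}+[0,1)\bigr).
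\]
Hence
\[
v_n(t)=\frac1{2\pi}\int_0^re^{i\sigma t}U_\sigma(rt)\ud\sigma,\qquad
U_\sigma(\theta)=\sum_{\nu\in\La_{l+1}}\widehat{v_n}(\sigma+r\nu)e^{i\nu\theta},
\]
and $\int_0^r\norm{U_\sigma}_2\ud\sigma\lesssim r^{1/2}\norm{v_n}_2$. Let $E_n=E\cap[\frac nr,\frac{n+1}r)$. The set $rE_n$ embeds in $\TT$ with measure at most $2^l|E|$. Applying \eqref{eq:Z} to $U_\sigma$ and integrating in $\sigma$, we get
\[
\int_{E_n}\norm u\lesssim|E_n|^{1/2}L(2^l|E|)\norm{v_n}_2 .
\]
Sum over $n$ using Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (b) implies (a).

Assume (a). Proposition \ref{prop:lower} with $b=11$ and $\beta=\frac13$, together with Lemma \ref{lem:cubes}, shows that the cubes in the sets $\La_k$ have bounded dimension. By Lemma \ref{lem:sparse}, all finite subsets of these sets are $b$-sparse for one $b$. A second application of Proposition \ref{prop:lower} gives (c).

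Assume (c). Take $q_0$ from Lemma \ref{lem:lq} and fix $\beta$ with $1-1/q_0<2\beta<1$. Let $x\in D(A)$ with $\norm x=1$, and write $y=CT(\cdot)x$ and $p_k=p_k(x)\lesssim1$. On $J_k=(2^{-k-1},2^{-k}]$ we have $\norm y\le4\norm{u_k}$. We claim that, for $k\ge0$ and $m\in\ZZ$,
\begin{equation}\label{eq:level}
n_{k,m}:=2^m\bigl|\{t\in J_k:\norm{y(t)}>2^{m/2}\}\bigr|\lesssim p_k\,(1+|m-k|)^{-2\beta}.
\end{equation}
For $m\le k$ this follows from $n_{k,m}\le\min(2^{m-k},16p_k^2)$.

For $m>k$ put $l=\fl{(m+k)/2}$, and split $u_k=u'+u''$ with $\widehat{u'}=1_{\{\rho\le2^l\}}\widehat{u_k}$. By \eqref{eq:uk} and Chebyshev's inequality,
\[
2^m\bigl|\{\norm{u''}>2^{m/2}/8\}\bigr|\lesssim\norm{u''}_2^2\lesssim p_k2^{k-l}.
\]
The set $E=\{\norm{u'}>2^{m/2}/8\}$ has measure $\lesssim2^{-m}$. Lemma \ref{lem:transfer} therefore gives
\[
2^{m/2}|E|\lesssim|E|^{1/2}(1+m-l)^{-\beta}p_k,
\]
so that $2^m|E|\lesssim(1+m-k)^{-2\beta}p_k^2$. This proves \eqref{eq:level}.

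By the choice of $\beta$, the sequence $((1+|j|)^{-2\beta})_{j\in\ZZ}$ lies in $\ell^r$ for some $1<r<q_0/(q_0-1)$. Lemma \ref{lem:lq} and Young's inequality now bound $(\sum_kn_{k,m})_m$ in $\ell^p$, where $1/p=1/q_0+1/r-1>0$. By \eqref{eq:lorentz}, $\norm y_{L^{2,q}(0,1;Y)}\lesssim1$ with $q=2p<\infty$.

Finally, $\norm y_{L^2(J_0;Y)}\lesssim\norm x$. Applying this to the vectors $T(n/2)x$, $n\ge0$, and using exponential stability, we bound $y$ in $L^2(1,\infty;Y)\subset L^{2,q}(1,\infty;Y)$. Since $q$ does not depend on $C$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
Part (a) follows from Theorem \ref{thm:main} and Lemmas \ref{lem:cubes} and \ref{lem:sparse}.

For (b), let $\rho$ be a monotone weak Weiss profile and suppose $\rho(s)\le s$. Inequality \eqref{eq:dimzero} with $I=[0,s]$, $r=\rho(s)$ and $\theta=\frac12$ gives $s\lesssim\rho(s)$. Hence $\rho(s)\gtrsim1+|s|$ on $\RR$. Conversely, this bound implies $\sup_k\#\La_k<\infty$, and so $(Z_\beta)$ for every $\beta$.

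For (c), the resonance sets of $\rho_\Xi$ satisfy
\[
\fl{2^{-k}\Xi}\subset\La_k\subset\fl{2^{-k}\Xi}+\{-1,0,1\}.
\]
Their $\La(p)$ constants are therefore bounded, and Theorem \ref{thm:main} applies. Next, $\fl{2^{-k}\Xi_d}=\Xi_d$ and $\Xi_d\cap[2^j,2^{j+1})\subset2^j+\Xi_{d-1}$. The Littlewood--Paley inequality and induction on $d$ show that $\Xi_d$ has finite $\La(p)$ constant.

For (d), choose a power of two $B\ge4$ with $B/(B-2)\le1+\eps$. For each $m\ge1$ choose distinct powers of $B$, called \emph{digits}: a digit $U_m$, digits $Q_{m,l}$ for $1\le l\le m$, and digits $V_{m,\alpha}$ for the binary words $\alpha$ of length less than $m$. All of them are to exceed the digits chosen for smaller $m$. We also require that $U_m>Q_{m,1}$, and that the $V_{m,\alpha}$ with $\alpha$ of length $l-1$ lie below $Q_{m,l}$ and, if $l<m$, above $Q_{m,l+1}$. For $\epsilon\in\{0,1\}^m$ put
\[
\xi(m,\epsilon)=U_m+\sum_l\epsilon_lQ_{m,l},\qquad
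\xi'(m,\epsilon)=\xi(m,\epsilon)+\sum_l\epsilon_lV_{m,\epsilon_1\dots\epsilon_{l-1}} .
\]
Let $\Xi$ and $\Xi'$ be the sets of all these numbers. The set $\Xi$ contains cubes of every dimension, so $\rho_\Xi$ is not a weak Weiss profile.

For two distinct indices $(m,\epsilon)$, the largest digit in which the numbers $\xi$ differ is also the largest digit in which the numbers $\xi'$ differ. The smaller digits add up to at most $1/(B-1)$ times this one. So the ratio of the two differences lies between $(B-2)/B$ and $B/(B-2)$. Piecewise linear interpolation, with slope one to the left of $\min\Xi$, gives the required $\phi$ with $\phi(\Xi)=\Xi'$.

Order the elements of $\Xi'$ first by $m$ and then by the position of the last $1$ in $\epsilon$, with $\epsilon=0$ first. Each element has a digit that its predecessors lack, namely $U_m$ if $\epsilon=0$, and $V_{m,\alpha}$ if $\epsilon=\alpha10\dots0$. Their digit vectors are thus linearly independent. Adding two elements produces no carry in base $B$, so a sum of two elements of $\Xi'$ determines its summands. Hence $\norm f_4^4\le2\norm f_2^4$ for polynomials with frequencies in $\Xi'$.

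The map $\xi'\mapsto2^k\fl{2^{-k}\xi'}$ deletes the digits below $2^k$. If $Q$ denotes the smallest digit $Q_{m,l}\ge2^k$, it follows that
\[
2^k\fl{2^{-k}\Xi'}\subset\{0\}\cup\Xi'\cup(\Xi'+Q).
\]
Translations and integer dilations preserve $\La(4)$ constants. So the sets $\fl{2^{-k}\Xi'}$ have bounded $\La(4)$ constants, and $\rho_{\Xi'}$ is a weak Weiss profile by (c).
\end{proof}

\medskip
\noindent\textbf{Open problem:}
The systems in Proposition \ref{prop:lower} rely on a conditional basis, and the proposition says nothing about contraction semigroups. For contractions with scalar output, every profile is allowed by \cite{JP}. Which profiles are allowed for contraction semigroups with infinite-dimensional Hilbert output spaces? Condition (c) of Theorem \ref{thm:main} is sufficient there, but our argument does not decide whether it is necessary.

\end{document}
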